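\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PL}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{On the Distortion of Positional Voting \\ with Office-Seeking Candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study positional voting when $n$ candidates choose their platforms from a finite set of points in a metric space, each maximizing his probability of winning. Voters sincerely rank candidates by distance. In a symmetric mixed equilibrium, the candidates are i.i.d., as in the model of representative candidates of Cheng, Dughmi, and Kempe, but their distribution now results from the voting rule. The \emph{equilibrium distortion} of a rule is the worst ratio, over all instances and symmetric equilibria, of the winner's expected social cost to the cost of the best platform.

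Normalize scores to range from $1$ to $0$, and let $S$ be the total number of points on a ballot. For rules whose score gaps are unimodal, which include all convex, concave, and $k$-approval rules, we prove that the equilibrium distortion stays bounded as $n\to\infty$ if and only if $S=\Omega(\log n)$ and $n-S=\Omega(n)$. Plurality has equilibrium distortion $(2+o(1))\ln n$, Borda Count has $3+o(1)$, and the Dowdall method has $O(1)$.

We also prove that a rule given by a continuous scoring function is asymptotically at least as good as the stable lotteries of that function. With a recent theorem of Cai et al., this yields a deterministic positional rule of equilibrium distortion at most $2.1248+o(1)$. No ordinal rule that treats candidates symmetrically, even a randomized one, achieves less than $2.1126$.
\end{abstract}

\section{Introduction}

The metric distortion framework evaluates a voting rule by the average distance from the voters to the winner, relative to that of the best candidate \cite{ABEPS}. The optimal worst-case distortion is $3$ for deterministic rules \cite{GHS}, and it lies between $2.1126$ \cite{CR} and $2.1248$ \cite{CFHRWY} for randomized rules. The rules in everyday use are mostly \emph{positional}: each ballot awards points according to rank, and the highest total wins. Against an adversarial slate, all such rules have distortion growing with the number $n$ of candidates \cite{ABEPS}.

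Cheng, Dughmi, and Kempe \cite{CDK17,CDK18} proposed to replace the adversary by a model of where candidates come from. They drew candidates i.i.d.\ from the voter population, and in \cite{CDK18} characterized the positional rules that then have constant expected distortion. Borda Count is one of them; Plurality, Veto, and the Dowdall method are not. In that model, the slate is the same under every rule, and nobody tries to win. Yet it has been a premise of spatial voting theory since Downs \cite{Downs} that candidates position themselves in response to the electoral system. We therefore ask which rules have low distortion when the candidates' distribution is determined by competition under the rule itself.

We let $n$ \emph{office-seeking} candidates simultaneously choose platforms from an arbitrary finite set in a metric space. Each maximizes his probability of being elected by sincere voters.\footnote{As in \cite{CDK18}, a candidate is ``he'' and a voter is ``she.''} We study symmetric mixed equilibria, which always exist, and in which the candidates are again i.i.d. We compare the winner with the best platform, whether or not anyone runs on it.

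Our main result (Theorem~\ref{thm:main}) bounds this \emph{equilibrium distortion} in terms of the total number $S$ of points on a ballot, where first place earns $1$ and last place earns $0$. If the upper half of the ballot carries a share of the points that is bounded away from one half, then for large $n$ the equilibrium distortion is
\[
\Theta\Big(1+\frac{\log n}{S}\Big).
\]
For rules with unimodal score gaps, which include every rule named in \cite{CDK18}, we obtain a full characterization (Corollary~\ref{cor:char}): the equilibrium distortion stays bounded as $n\to\infty$ exactly when $S=\Omega(\log n)$ and $n-S=\Omega(n)$. Competition thus changes which rules are good. Plurality improves from $\Theta(n)$ to $(2+o(1))\ln n$. For constant distortion, voters need to approve only logarithmically many candidates, instead of linearly many. The Dowdall method lies at the threshold, on the good side.

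Our second result (Theorem~\ref{thm:transfer}) concerns the best constant. For scores given by a fixed continuous function $g$, the equilibrium distortion is asymptotically at most the distortion of \emph{$g$-stable lotteries}, the randomized rules behind the bound of Cai et al.\ \cite{CFHRWY}. Hence a deterministic positional rule achieves $2.1248+o(1)$, while the lower bound of $2.1126$ applies to all ordinal rules that treat candidates symmetrically. Both constants are inherited from earlier work. What is new is that a plain point count, applied only to the candidates who run, comes within $0.013$ of the best possible once many candidates compete.

The probability of winning depends on the joint distribution of all $n$ scores, and we do not compute the equilibria. Instead, we use the fact that the winner's platform has the same distribution as any one candidate's. A remote platform that is in use must win with probability $1/n$, so it can profit from a lucky draw of opponents, but only from as much luck as an event of probability $1/n$ can hold. This is the source of the logarithm.

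Competition under positional rules has been studied mainly on the line and the circle \cite{Cox,CMS,KLO}. Cox \cite{Cox} showed that the average score governs the equilibria in which all candidates coincide, and our simpler lower bound is his argument. Myerson \cite{Myerson} studied symmetric equilibria under these rules in a model of redistribution. Two office-seeking candidates play the tournament game of \cite{LLL}, whose distortion was analyzed by Frank and Lederer \cite{FL}. If candidates maximize their expected share of Plurality votes instead, the symmetric equilibria are stable lotteries \cite[Section~3]{CFHRWY}, and they approach the distribution of voters' first choices \cite{NS,FHMT}. Those results describe a typical candidate, who under that objective need not resemble the winner. We know of no earlier distortion bounds for many office-seeking candidates.

\section{Preliminaries}

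\subsection{Voters, Platforms, and Social Cost}

An \emph{instance} consists of a finite set of voters with weights summing to $1$, a finite set $\PL$ of \emph{platforms}, and a pseudometric $d$ on their union. We write $\E_v$ for the weighted average over voters. Each voter $v$ has a strict ranking $\succ_v$ of $\PL$, where $x\succ_v x'$ implies $d(v,x)\le d(v,x')$.\footnote{Our examples have tied and zero distances. These can be removed by adding to $d$ a tiny multiple of a metric with distances in $[1,2]$ that induces the same rankings strictly.}

The \emph{cost} of a platform is $c(x)=\E_v\, d(v,x)$, and the cost of a distribution $p$ on $\PL$ is $c(p)=\sum_x p(x)c(x)$. Fix a platform $o$ of minimum cost $c^*$; we assume $c^*>0$. Let $B(\rho)=\{x\in\PL : d(x,o)\le\rho\}$, and let $H(r)$ be the weight of the voters with $d(v,o)>r$. As in \cite{CDK18}, we use the following facts.

\begin{lemma}\label{lem:basic}
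We have $c(x)\le c^*+d(x,o)$, $\int_0^\infty H(r)\,dr=c^*$, and $rH(r)\le c^*$. A voter with $d(v,o)\le r$ prefers every platform in $B(\rho)$ to every platform outside $B(\rho+2r)$.
\end{lemma}

\begin{proof}
The first three claims are the triangle inequality, the tail formula for an expectation, and Markov's inequality. In the last, the former platforms are within distance $\rho+r$ of the voter, and the latter are not.
\end{proof}

\subsection{Positional Voting Systems}

A \emph{scoring rule} for $n\ge2$ candidates is a vector $s$ with $1=s_0\ge s_1\ge\dots\ge s_{n-1}=0$. A \emph{positional voting system} has one scoring rule for each $n$. We write
\[
S=\sum_k s_k,\qquad \bar s=\frac Sn,\qquad \gamma(u)=\frac{s_{\lfloor un\rfloor}}{\bar s}\quad(0\le u<1),\qquad G(b)=\int_0^b\gamma(u)\,du .
\]
Thus $G(b)$ is the share of the points given to the top $b$ fraction of a ballot. The function $G$ is concave, with $G(0)=0$ and $G(1)=1$.

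\begin{definition}
For $\eta\in(0,\frac12]$, a scoring rule is \emph{$\eta$-top-heavy} if $G(\frac12)\ge\frac12+\eta$. It has \emph{unimodal gaps} if the sequence $s_{k-1}-s_k$, $k=1,\dots,n-1$, is non-decreasing up to some index and non-increasing from there on.
\end{definition}

\begin{example}
Convex and concave scoring rules have monotone, hence unimodal, gaps. Among them are Borda Count, with $s_k=1-\frac{k}{n-1}$ and $S=n/2$, and the Dowdall method, with $s_k=\frac{1}{n-1}(\frac{n}{k+1}-1)$ and $S=(1+o(1))\ln n$. The $k$-approval rule has a single non-zero gap and $S=k$. The case $k=1$ is Plurality, and $k=n-1$ is Veto.
\end{example}

An $\eta$-top-heavy rule satisfies
\begin{equation}\label{eq:heavy}
G(b)-b\ge2\eta\min(b,1-b),\qquad \gamma(1-\eta/2)\le1-\eta,\qquad \bar s\le1-\eta .
\end{equation}
The first inequality follows from concavity. The second follows from $\frac{1-\eta}{2}\gamma(1-\frac\eta2)\le1-G(\frac12)\le\frac12-\eta$, and the third from $\frac12+\eta\le G(\frac12)\le\frac1{2\bar s}$.

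\subsection{Competition and Equilibrium Distortion}

The candidates choose platforms $X_1,\dots,X_n\in\PL$. Candidates on the same platform share equally the points of the positions they occupy. Formally, let $\xi_1,\dots,\xi_n$ be independent and uniform in $[0,1]$. Voter $v$ orders the candidates by $\succ_v$, and those on the same platform by increasing $\xi_i$. If $\pi_v(i)\in\{0,\dots,n-1\}$ is the position of $i$, his score is
\[
\sigma_i=\E_{v,\xi}\big[s_{\pi_v(i)}\big],
\]
a function of $X_1,\dots,X_n$ alone. The \emph{winner} $w$ is chosen uniformly among the candidates with the highest score $M=\max_i\sigma_i$. Since the scores sum to $S$, we always have $M\ge\bar s$.

\begin{definition}
A distribution $p$ on $\PL$ is a (symmetric) \emph{equilibrium} if, against $n-1$ opponents drawn i.i.d.\ from $p$, no platform wins with probability more than $1/n$.
\end{definition}

Playing $p$ against $p$ wins with probability $1/n$. So these are exactly the symmetric Nash equilibria, and one always exists \cite{Nash}. Unless stated otherwise, $X_1,\dots,X_n$ are i.i.d.\ from an equilibrium $p$.

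\begin{lemma}\label{lem:typical}
For every $x\in\supp p$, we have $\Pr[w=1\mid X_1=x]=1/n$. The winning platform $X_w$ has distribution $p$.
\end{lemma}

\begin{proof}
These conditional probabilities are at most $1/n$ and average to $1/n$. Hence $\Pr[X_w=x]=n\,p(x)\Pr[w=1\mid X_1=x]=p(x)$.
\end{proof}

The winner's expected cost is therefore $c(p)$. The \emph{equilibrium distortion} $D(s)$ is the supremum of $c(p)/c^*$ over all instances and all equilibria $p$. A voting system has \emph{constant equilibrium distortion} if the limit superior of $D(s)$ as $n\to\infty$ is finite.

Finally, we borrow the rank line of \cite{CLRVW}. For each voter $v$, divide $[0,1]$ into consecutive intervals $I_v(x)$ of length $p(x)$, in her order of preference, starting with her favorite. If $p(x)=0$, the interval is a point. Let $I_v(A)=\bigcup_{x\in A}I_v(x)$, and define the \emph{quantile} of candidate $i$ as
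\[
U_{v,i}=\min I_v(X_i)+\xi_i\,p(X_i).
\]
For fixed $v$, the quantiles of candidates drawn from $p$ are independent and uniform in $[0,1]$. Almost surely, $v$ ranks the candidates by increasing quantile; this remains true if one candidate's platform is fixed arbitrarily.

\section{The Main Characterization Result}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item For every $\eta\in(0,\frac12]$, there are $C$ and $n_0$ such that every $\eta$-top-heavy scoring rule for $n\ge n_0$ candidates satisfies
\[
D(s)\le C\Big(1+\frac{\ln n}{S}\Big).
\]
\item Every scoring rule satisfies
\[
D(s)\ge\max\Big\{\frac{n+S}{n-S},\ (2-o(1))\frac{\ln n}{S}\Big\},
\]
where the $o(1)$ term depends only on $n$.
\end{enumerate}
\end{theorem}

The two parts are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}, and the following corollaries in Section~\ref{sec:cor}.

\begin{corollary}\label{cor:char}
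A positional voting system whose rules have unimodal gaps has constant equilibrium distortion if and only if $S=\Omega(\log n)$ and $n-S=\Omega(n)$.
\end{corollary}

\begin{corollary}\label{cor:approval}
For $k=o(\log n)$, the equilibrium distortion of $k$-approval is $(2+o(1))\frac{\ln n}{k}$.
\end{corollary}

The table compares the two models for large $n$. The upper bound of $3+o(1)$ for Borda Count is proved in Section~\ref{sec:optimal}.

\begin{center}
\begin{tabular}{lll}
Rule & Representative candidates \cite{CDK18} & Office-seeking candidates\\ \hline
Plurality & $\Theta(n)$ & $(2+o(1))\ln n$\\
$k$-approval, $k=o(n)$ & unbounded & $\Theta(1+(\log n)/k)$\\
Dowdall & unbounded & $\Theta(1)$\\
Borda Count & at most $10$ & $3+o(1)$\\
Veto & $\Theta(n)$ & at least $2n-1$
\end{tabular}
\end{center}

\subsection{The Upper Bound}\label{sec:upper}

Fix an equilibrium $p$, and let $b(\rho)=p(B(\rho))$. We first bound the number of points that a candidate can expect, given that he wins. We then use the possibility of deviating to $o$ to show that $p$ has some mass near $o$. This mass occupies the top of most ballots and leaves too few points for the platforms farther out, so $b(\rho)$ must keep growing until it is close to $1$. Beyond that radius, a platform can win only with the help of remote voters.

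The following function bounds the points obtained at quantile $u$ on an event of probability $1/n$:
\[
\varphi(u)=\min_{0\le m\le n-1}\Big(s_m+n\Pr[\Bin(n-1,u)<m]\Big),\qquad \Phi(b)=\int_b^1\varphi(u)\,du .
\]
It is non-increasing, and the choice $m=0$ shows that $0\le\varphi\le1$.

\begin{lemma}\label{lem:luck}
We have $\E[M]\le\Phi(0)$. Moreover, for all $\rho,r\ge0$ and all $A\subseteq\PL\setminus B(\rho+2r)$,
\begin{equation}\label{eq:luck}
\bar s\,p(A)\le\E\big[M\,\one_{X_w\in A}\big]\le\min\big\{\Phi(b(\rho)),\,p(A)\varphi(b(\rho))\big\}+H(r)\min\big\{\Phi(0),\,p(A)\big\}.
\end{equation}
\end{lemma}

\begin{proof}
The left inequality holds because $M\ge\bar s$ and $X_w\sim p$. Now let $A$ be any set of platforms, and draw a voter $v$ at random. The pair $(v,\xi)$ is independent of the platforms and the winner, so by symmetry
\[
\E\big[M\,\one_{X_w\in A}\big]=n\,\E\big[s_{\pi_v(1)}\one_{w=1}\one_{X_1\in A}\big].
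\]
Condition on $v$ and on $U_{v,1}=u$. This determines $X_1$ and leaves the other candidates i.i.d. Thus $w=1$ has conditional probability $1/n$ by Lemma~\ref{lem:typical}, while $\pi_v(1)\sim\Bin(n-1,u)$. For every $m$,
\[
s_{\pi_v(1)}\one_{w=1}\le s_m\one_{w=1}+\one_{\pi_v(1)<m},
\]
so the conditional expectation of $n\,s_{\pi_v(1)}\one_{w=1}$ is at most $\varphi(u)$. Therefore
\[
\E\big[M\,\one_{X_w\in A}\big]\le\E_v\int_{I_v(A)}\varphi(u)\,du .
\]
Taking $A=\PL$ gives $\E[M]\le\Phi(0)$. For \eqref{eq:luck}, note that $I_v(A)$ has length $p(A)$, and that by Lemma~\ref{lem:basic} it lies in $[b(\rho),1]$ whenever $d(v,o)\le r$. These voters contribute at most the first term, and the others at most the second.
\end{proof}

It suffices to find one radius at which even a lucky candidate scores below average.

\begin{lemma}\label{lem:tail}
Suppose that $\varphi(b(\rho))\le(1-\theta)\bar s$ for some $\theta>0$. Then
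\[
c(p)\le c^*+\rho+\frac{2\Phi(0)}{\theta\bar s}\,c^*\qquad\text{and}\qquad \supp p\subseteq B\Big(\rho+\frac{2c^*}{\theta\bar s}\Big).
\]
\end{lemma}

\begin{proof}
With $A=\PL\setminus B(\rho+2r)$, inequality \eqref{eq:luck} gives $\theta\bar s\,(1-b(\rho+2r))\le H(r)\Phi(0)$. The first claim follows from Lemma~\ref{lem:basic} and
\[
\E_{x\sim p}\,d(x,o)\le\rho+2\int_0^\infty\big(1-b(\rho+2r)\big)\,dr .
\]
If $x\in\supp p$ lies outside $B(\rho+2r)$, then \eqref{eq:luck} with $A=\{x\}$ gives $\theta\bar s\le H(r)$, so $r\le c^*/(\theta\bar s)$.
\end{proof}

For the rest of this section, $s$ is $\eta$-top-heavy, and $n$ is sufficiently large in terms of $\eta$. Set
\[
\delta=\frac{\eta^2}{200},\qquad K=\frac{6}{\delta^2},\qquad L=\frac{K\ln n}{n},\qquad \Lambda=1+\frac{\ln n}{S}.
\]
In particular, we assume $1/n\le\delta$ and $L\le\delta$. The next lemma says that luck matters only at quantiles below $L$.

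\begin{lemma}\label{lem:phi}
For all $u\in[L,1]$ and $b\in[0,1]$,
\[
\varphi(u)\le\bar s\,\big(\gamma((1-\delta)u)+\delta\big),\qquad \Phi(b)\le\bar s\,\big(1-G(b)+3\delta\big)+(L-b)_+ .
\]
In particular, $\Phi(0)\le\bar s+4\delta$ and $\Phi(0)\le K\Lambda\bar s$.
\end{lemma}

\begin{proof}
Take $m=\lfloor(1-\delta)un\rfloor$. By the Chernoff bound,
\[
\Pr[\Bin(n-1,u)<m]\le\Pr[\Bin(n,u)\le m]\le e^{-\delta^2un/2}\le n^{-3}.
\]
The first claim follows since $n^{-2}\le\bar s/n\le\delta\bar s$. For the second, use $\varphi\le1$ below $L$, and note that by concavity
\[
\int_b^1\gamma((1-\delta)u)\,du=\frac{G(1-\delta)-G((1-\delta)b)}{1-\delta}\le1+2\delta-G(b).
\]
Both bounds on $\Phi(0)$ follow from $\Phi(0)\le(1+3\delta)\bar s+L$.
\end{proof}

\begin{lemma}\label{lem:near}
Let $r$ satisfy $H(r)\le\delta$, and let $b_0=b(4r)$. Let $\mathcal F$ be the event that at least one candidate is in $B(2r)$ and at most $8nb_0$ candidates are in $B(4r)$. Then
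\[
\Pr[\mathcal F]\ge\frac34\qquad\text{and}\qquad b_0\ge\frac{1}{12K(S+\ln n)}.
\]
\end{lemma}

\begin{proof}
Call a voter \emph{near} if $d(v,o)\le r$. The non-negative variable $M-\bar s$ has mean at most $4\delta$, and $1-2\delta-\bar s\ge\eta/2$ by \eqref{eq:heavy}. Hence $\Pr[M\ge1-2\delta]\le8\delta/\eta\le1/50$.

Suppose that $M<1-2\delta$ and that none of $X_2,\dots,X_n$ is in $B(2r)$. Move candidate $1$ to $o$. All near voters now rank him first, so his score is at least $1-\delta$. No other candidate moves up on a near voter's ballot, so every other score is at most $M+\delta<1-\delta$. Candidate $1$ therefore wins. Since $p$ is an equilibrium, this situation has probability at most $1/n$. It follows that $B(2r)$ contains no candidate with probability at most $1/n+1/50\le1/8$. In particular, $b_0>0$. By Markov's inequality, $B(4r)$ contains more than $8nb_0$ candidates with probability at most $1/8$. This proves the first claim.

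On $\mathcal F$, the first choice of every near voter is in $B(4r)$, so $M\ge(1-\delta)/(8nb_0)$. Consequently,
\[
\frac{K(S+\ln n)}{n}=K\Lambda\bar s\ge\E[M]\ge\frac34\cdot\frac{1-\delta}{8nb_0}\ge\frac1{12nb_0}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:growth}
There is a radius $\rho_0=O_\eta(\Lambda)\,c^*$ with $b(\rho_0)\ge1-\eta/20$.
\end{lemma}

\begin{proof}
Let $r=K\Lambda c^*/\delta$, so that $H(r)\le\delta$ and $H(r)\Phi(0)\le\delta\bar s$. Let $b_0$ and $\mathcal F$ be as in Lemma~\ref{lem:near}.

We have $(L-b_0)_+\le\delta\bar s$. Indeed, if $L>\delta\bar s$, then $S<K\ln n/\delta$, and Lemma~\ref{lem:near} gives $b_0=\Omega_\eta(1/\log n)$, which exceeds $L$ for large $n$. Now let $\rho\ge4r$, and apply \eqref{eq:luck} and Lemma~\ref{lem:phi} to $A=\PL\setminus B(\rho+2r)$. Subtracting $\bar s\,p(A)$ yields
\begin{equation}\label{eq:growth}
0\le\E\big[(M-\bar s)\,\one_{X_w\notin B(\rho+2r)}\big]\le\bar s\,\big(b(\rho+2r)-G(b(\rho))+5\delta\big).
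\end{equation}

We first show that $b(6r)\ge\eta/20$. Suppose not. Then $b(6r)+5\delta\le\eta/16$ and $8b_0<1/2$. By \eqref{eq:growth} with $\rho=4r$, we have $G(b_0)\le\eta/16$, and hence $G(8b_0)\le\eta/2$ by concavity. Since
\[
\tfrac12+\eta\le G(\tfrac12)\le G(8b_0)+\tfrac12\gamma(8b_0),
\]
we obtain $\gamma(8b_0)\ge1+\eta$. On $\mathcal F$, consider a candidate in $B(2r)$. On each near voter's ballot, he is preceded only by candidates in $B(4r)$, so
\[
M\ge(1-\delta)\,\bar s\,\gamma(8b_0)\ge(1+\eta/2)\,\bar s .
\]
With probability at least $\frac34-b(6r)\ge\frac12$, the event $\mathcal F$ occurs and $X_w\notin B(6r)$. For $\rho=4r$, the expectation in \eqref{eq:growth} is thus at least $\eta\bar s/4$. The right-hand side is at most $\eta\bar s/16$, a contradiction.

Finally, let $\rho\ge6r$, and suppose that $b(\rho)\le1-\eta/20$. By \eqref{eq:growth} and \eqref{eq:heavy},
\[
b(\rho+2r)\ge G(b(\rho))-5\delta\ge b(\rho)+\frac{\eta^2}{10}-\frac{\eta^2}{40}\ge b(\rho)+\frac{\eta^2}{20}.
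\]
So we can take $\rho_0=(6+2\lceil20/\eta^2\rceil)\,r$.
\end{proof}

We now finish the proof of the upper bound. Since $(1-\delta)b(\rho_0)\ge1-\eta/2$, Lemma~\ref{lem:phi} and \eqref{eq:heavy} give $\varphi(b(\rho_0))\le(1-\eta+\delta)\bar s\le(1-\eta/2)\bar s$. By Lemma~\ref{lem:tail},
\[
c(p)\le c^*+\rho_0+\frac{4K\Lambda}{\eta}\,c^*=O_\eta(\Lambda)\,c^*,
\]
which is the first part of Theorem~\ref{thm:main}. For later use, the same lemma also gives
\begin{equation}\label{eq:support}
\supp p\subseteq B(R)\quad\text{for some } R=O_\eta(\Lambda+1/\bar s)\,c^* .
\end{equation}

\subsection{The Lower Bounds}\label{sec:lower}

Both constructions place a platform $a$ at the point $0$ of the real line, and all other platforms at the point $2$. A fraction $1-\varepsilon$ of the voters is at $0$ and ranks $a$ first. The remaining voters are at $1$ and rank $a$ last. Thus $c^*=c(a)=\varepsilon$, and every other platform costs $2-\varepsilon$.

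\begin{lemma}[following Cox \cite{Cox}]\label{lem:cox}
Every scoring rule has $D(s)\ge\frac{n+S}{n-S}$.
\end{lemma}

\begin{proof}
Let there be one other platform $z$, and let $1-\bar s<\varepsilon<1$. If all other candidates choose $z$, a candidate at $a$ scores $1-\varepsilon<\bar s$ and loses. So the point mass on $z$ is an equilibrium. As $\varepsilon\to1-\bar s$, the ratio $(2-\varepsilon)/\varepsilon$ tends to $(1+\bar s)/(1-\bar s)$.
\end{proof}

In the second construction, candidates at $a$ split their points evenly, while the scores of the remote candidates fluctuate. Only the highest score matters, so the fluctuations draw candidates away from $a$.

\begin{lemma}\label{lem:cycle}
For every $f\in(0,\frac14)$, there is an $n_0$ such that every scoring rule for $n\ge n_0$ candidates has $D(s)\ge2(1-2f)^3\,\frac{\ln n}{S}$.
\end{lemma}

\begin{proof}
Set
\[
\varepsilon=\frac{fS}{(1-2f)^3\ln n},\qquad m=\Big\lceil\frac{fn}{(1-f)\ln n}\Big\rceil,\qquad \ell=mn^3 .
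\]
The claimed bound equals $2f/\varepsilon$, so we may assume $\varepsilon\le1$. The remote platforms are $z_j$ for $j\in\mathbb Z_\ell$. Each of the two groups of voters is divided equally into types $j\in\mathbb Z_\ell$, and type $j$ ranks $z_j\succ z_{j+1}\succ\dots\succ z_{j-1}$. Let $p_t$ put mass $1-t$ on $a$ and mass $t/\ell$ on each $z_j$.

Draw all $n$ candidates from $p_f$. With probability $1-o(1)$, at least $(1-2f)n$ of them are at $a$, at least one is remote, and no two share a remote platform. Divide $\mathbb Z_\ell$ into $m$ equal arcs. Each arc is free of candidates with probability
\[
(1-f/m)^n\ge(1-o(1))\,n^{-(1-f)},
\]
so the expected number of free arcs tends to infinity. These events are pairwise negatively correlated, since $1-2f/m\le(1-f/m)^2$. By Chebyshev's inequality, some arc is free with probability $1-o(1)$. None of these estimates depends on the scoring rule.

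Suppose that all these events occur. The first candidate after a free arc is the top choice of all voters at $1$ whose type is in that arc, so he scores at least $\varepsilon/m$. The candidates at $a$ have equal scores, which sum to at most $S$. For large $n$, we have $m\le fn/((1-2f)\ln n)$, and hence
\[
\frac\varepsilon m\ge\frac{S}{(1-2f)^2n}>\frac{S}{(1-2f)n}.
\]
So the winner is remote with probability $1-o(1)>f$.

Let $\alpha(t)$ and $\beta(t)$ be the probabilities with which $a$ and $z_j$ win against opponents drawn from $p_t$. By cyclic symmetry, $\beta$ does not depend on $j$. Both are polynomials in $t$, and $(1-t)\alpha(t)+t\beta(t)=1/n$. We have shown that $nf\beta(f)>f$, so $\beta(f)>1/n>\alpha(f)$. If $\beta(1)\ge\alpha(1)$, then $p_1$ is an equilibrium. Otherwise, $\alpha(t)=\beta(t)$ for some $t\in(f,1)$, and this $p_t$ is an equilibrium. In either case, there is an equilibrium $p_t$ with $t\ge f$, and
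\[
\frac{c(p_t)}{c^*}=1+t\,\frac{2-2\varepsilon}{\varepsilon}\ge1-2f+\frac{2f}\varepsilon\ge\frac{2f}{\varepsilon}.\qedhere
\]
\end{proof}

Since $f$ can be arbitrarily small, this completes the proof of Theorem~\ref{thm:main}.

\section{Proofs of Corollaries~\ref{cor:char} and~\ref{cor:approval}}\label{sec:cor}

\begin{proof}[Proof of Corollary~\ref{cor:char}]
Necessity follows from the second part of Theorem~\ref{thm:main}. Sufficiency follows from the first part once we show that a rule with unimodal gaps is $\frac{1-\bar s}{12}$-top-heavy.

Let $Z$ be a random variable with $\Pr[Z=k]=s_{k-1}-s_k$ for $k=1,\dots,n-1$. Then $s_k=\Pr[Z>k]$, so $\E Z=S$ and
\[
G(\tfrac12)-\tfrac12=\frac{\E[\min(Z,n/2)-Z/2]}{S}=\frac{\E\min(Z,n-Z)}{2S}.
\]
By unimodality, the law of $Z$ is a mixture of uniform distributions on integer intervals containing a fixed mode. Let $Y$ be uniform on one such interval $[\mu-h,\mu+h]\subseteq[1,n-1]$. Both $\mu$ and $n-\mu$ are at least $h+1$, so the variance of $Y$ is $h(h+1)/3\le\mu(n-\mu)/3$. Therefore
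\[
\E\min(Y,n-Y)\ge\frac{\E[Y(n-Y)]}{n}\ge\frac{2\mu(n-\mu)}{3n}.
\]
If the mode is at most $n/2$, all the intervals have $\mu\le3n/4$, and the right-hand side is at least $\mu/6$. Otherwise, they all have $\mu\ge n/4$, and it is at least $(n-\mu)/6$. Averaging over the intervals gives
\[
G(\tfrac12)-\tfrac12\ge\frac{\min(S,n-S)}{12S}\ge\frac{1-\bar s}{12}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approval}]
The lower bound is part of Theorem~\ref{thm:main}. For the upper bound, fix $\varepsilon\in(0,1)$, and take $m=k$ in the definition of $\varphi$. If $\mu=(n-1)u\ge\ln n$, the Chernoff bound and $k=o(\log n)$ give, for large $n$,
\[
\varphi(u)\le n\,e^{-\mu}(e\mu/k)^k\le n\,e^{-\mu/(1+\varepsilon)}.
\]
Using this for $\mu\ge(1+\varepsilon)\ln n$, and $\varphi\le1$ elsewhere, we get $\Phi(0)\le(1+\varepsilon)\frac{\ln n+1}{n-1}$.

The rule is $\frac12$-top-heavy. Lemma~\ref{lem:near} with $r=c^*/\delta=O(c^*)$ gives $b(4r)=\Omega(1/\log n)$. Hence $\varphi(b(4r))\le ne^{-\Omega(n/\log n)}\le\varepsilon\bar s$ for large $n$. Lemma~\ref{lem:tail} with $\rho=4r$ and $\theta=1-\varepsilon$ now yields
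\[
\frac{c(p)}{c^*}\le O(1)+\frac{2(1+\varepsilon)}{1-\varepsilon}\cdot\frac{n}{n-1}\cdot\frac{\ln n+1}{k}.
\]
The claim follows because $(\ln n)/k\to\infty$ and $\varepsilon$ is arbitrary.
\end{proof}

\section{A Nearly Optimal Positional Voting System}\label{sec:optimal}

Let $g:[0,1]\to[0,1]$ be continuous and non-increasing, with $g(0)=1$ and $g(1)=0$. We call $g$ a \emph{scoring function}. It defines the positional voting system $s_k=g(\frac{k}{n-1})$. Let $\bar g=\int_0^1g$. For a distribution $p$ and a platform $x$, let
\[
\psi(x)=\E_v\int_0^1 g\big(\min I_v(x)+t\,p(x)\big)\,dt
\]
be the expected value of $g$ at the quantile of a candidate at $x$. Note that $\sum_xp(x)\psi(x)=\bar g$. The distribution $p$ is a \emph{$g$-stable lottery} if $\psi(x)\le\bar g$ for all $x\in\PL$ \cite{CLRVW,CFHRWY}. (Those papers orient the unit interval in the opposite direction.) Let $D_g$ be the supremum of $c(p)/c^*$ over all instances and all $g$-stable lotteries. We use the following known bounds.\footnote{They are stated for voters of equal weight. The analyses use the electorate only through averages over voters, so they apply equally to weighted voters. The weighted form is needed only to derive Corollary~\ref{cor:optimal}.}

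\begin{theorem}[\cite{CRWW} and {\cite[Theorems 6 and 1]{CFHRWY}}]\label{thm:known}
For $g(u)=1-u$, we have $D_g\le3$. For $g(u)=(1-u)^2$, we have $D_g\le7/3$. There is a scoring function $g$ with $D_g\le2.1248$.
\end{theorem}

Office-seeking candidates inherit any such guarantee, uniformly over all instances.

\begin{theorem}\label{thm:transfer}
For every scoring function $g$, the voting system $s_k=g(\frac k{n-1})$ has equilibrium distortion at most $D_g+o(1)$ as $n\to\infty$.
\end{theorem}

Combining this with Theorem~\ref{thm:known} and Lemma~\ref{lem:cox} gives the following.

\begin{corollary}\label{cor:optimal}
The equilibrium distortion of Borda Count tends to exactly $3$, and that of the squared Borda scores is at most $7/3+o(1)$. Some positional voting system has equilibrium distortion at most $2.1248+o(1)$.
\end{corollary}

The game and its equilibrium distortion are defined in the same way for any rule that maps the distribution of ballots to a possibly random winner and treats the candidates symmetrically. No such rule does much better.

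\begin{proposition}
For every $n$, every such rule has equilibrium distortion at least $2.1126$.
\end{proposition}

\begin{proof}
The game depends only on the voters' weights and rankings of $\PL$, and Lemma~\ref{lem:typical} still holds. Selecting one equilibrium for each ranking profile defines a randomized voting rule whose alternatives are the platforms. Charikar and Ramakrishnan \cite{CR} proved that every randomized rule has worst-case distortion at least $2.1126$ when the number of alternatives is unrestricted.
\end{proof}

To prove Theorem~\ref{thm:transfer}, we show that equilibria are approximately $g$-stable, and that a small group of additional voters makes them exactly $g$-stable. By \eqref{eq:support}, these voters can be placed where they hardly affect the costs. For particular functions $g$, the robustness of distortion bounds to approximate stability was shown in \cite{CGRW,Shah}; our argument treats $D_g$ as a black box.

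\begin{lemma}\label{lem:approx}
For every $\varepsilon>0$ and all $n\ge n_0(g,\varepsilon)$, every equilibrium $p$ of every instance satisfies $\psi(x)\ge\bar g-2\varepsilon$ for $x\in\supp p$, and $\psi(x)\le\bar g+6\varepsilon$ for $x\in\PL$.
\end{lemma}

\begin{proof}
Fix $X_1=x$ arbitrarily, and draw the other candidates from $p$. Call the slate \emph{regular} if $|\sigma_i-\psi(X_i)|\le\varepsilon$ for all $i$. We claim that it is regular with probability at least $1-n^{-2}$.

Choose $\zeta>0$ such that $g$ varies by at most $\varepsilon/2$ on intervals of length $\zeta$. Given $v$ and $U_{v,i}$, the position $\pi_v(i)$ is a sum of $n-1$ independent indicators, at least $n-2$ of which have mean $U_{v,i}$. By Hoeffding's inequality, the event $\mathcal E_i$ that $|\frac{\pi_v(i)}{n-1}-U_{v,i}|>\zeta$ for a random voter $v$ has probability $e^{-\Omega_\zeta(n)}$. Moreover,
\[
|\sigma_i-\psi(X_i)|\le\E_{v,\xi}\Big|g\Big(\frac{\pi_v(i)}{n-1}\Big)-g(U_{v,i})\Big|\le\frac\varepsilon2+\Pr[\mathcal E_i\mid X_1,\dots,X_n].
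\]
Markov's inequality and a union bound over $i$ prove the claim for large $n$. We may also assume $|\bar s-\bar g|\le\varepsilon$.

A platform $x\in\supp p$ wins with probability $1/n>n^{-2}$, so it wins on some regular slate. There, $\psi(x)+\varepsilon\ge M\ge\bar s\ge\bar g-\varepsilon$. This is the first statement.

Now draw all candidates from $p$. By Lemma~\ref{lem:typical}, the non-negative variable $\psi(X_w)-\bar g+2\varepsilon$ has mean $2\varepsilon$. So $\psi(X_w)\le\bar g+2\varepsilon$ with probability at least $\frac12$. On a regular slate, $\psi(X_i)\le\psi(X_w)+2\varepsilon$ for all $i$. Hence, with probability at least $\frac12-n^{-2}$,
\[
\max_{i\ge2}\psi(X_i)\le\bar g+4\varepsilon .
\]
This event does not involve $X_1$. If $\psi(x)>\bar g+6\varepsilon$, then candidate $1$ wins at $x$ whenever this event occurs and the resulting slate is regular. That has probability at least $\frac12-2n^{-2}>1/n$, contradicting equilibrium.
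\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Let $\kappa=\int_0^{1/2}g-\bar g/2$, so that $0<\kappa\le\bar g/2$. As $n\to\infty$, we have $\bar s\to\bar g$ and $G(\frac12)\to\frac12+\kappa/\bar g$. By \eqref{eq:support}, there is a constant $C$, depending only on $g$, such that for large $n$ every equilibrium is supported in $B(R)$, where $R=Cc^*$.

Fix $\varepsilon>0$, let $n$ be large, and let $p$ be an equilibrium with support $P$. Delete all platforms outside $P\cup\{o\}$. This changes neither $c^*$ nor the values of $\psi$ on the remaining platforms. Let $\lambda=3\varepsilon/\kappa$. We will add voters of total weight $\lambda$ so that $p$ becomes $g$-stable.

The function $F(A)=\int_0^{p(A)}g$ on subsets of $P$ is submodular, as it is a concave function of $p(A)$. A ranking of $P$ with intervals $I(x)$ defines the vector $\big(\int_{I(x)}g\big)_{x\in P}$ of marginal values of $F$. By Edmonds' theorem on base polytopes \cite{Edmonds}, the convex hull of these vectors is
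\[
\Big\{z\in\mathbb R^P:\ \sum_{x\in A}z_x\le F(A)\text{ for all }A\subseteq P,\ \ \sum_{x\in P}z_x=\bar g\Big\}.
\]
Consider the vector
\[
z_x=p(x)\Big(\bar g+\frac{\bar g-\psi(x)}{\lambda}\Big).
\]
The terms $p(x)(\bar g-\psi(x))$ sum to zero, and by Lemma~\ref{lem:approx} each has absolute value at most $6\varepsilon p(x)$. Hence $\sum_xz_x=\bar g$, and for all $A\subseteq P$,
\[
\sum_{x\in A}z_x-\bar g\,p(A)\le2\kappa\min\big(p(A),1-p(A)\big)\le F(A)-\bar g\,p(A).
\]
The last step holds because $b\mapsto\int_0^bg-\bar gb$ is concave, vanishes at $0$ and $1$, and equals $\kappa$ at $\frac12$. So some distribution over rankings has average vector $z$.

Add voters of total weight $\lambda$ with this distribution of rankings; if $o\notin P$, they rank $o$ last. Then renormalize the weights. For $x\in P$, the new value of $\psi(x)$ is
\[
\frac{\psi(x)+\lambda z_x/p(x)}{1+\lambda}=\bar g .
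\]
If $o\notin P$, its new value is $\psi(o)/(1+\lambda)\le(\bar g+2\kappa\lambda)/(1+\lambda)\le\bar g$. Thus $p$ is $g$-stable for the new electorate.

Place all new voters at one new point, whose distance to each old point $y$ is $R+\min_{x\in P\cup\{o\}}d(y,x)$. The triangle inequality holds because $P\cup\{o\}$ has diameter at most $2R$. The new voters are at distance exactly $R$ from every platform, so their rankings are consistent with the distances. By the definition of $D_g$,
\[
c(p)\le c(p)+\lambda R\le D_g\,(c^*+\lambda R)=D_g\Big(1+\frac{3C\varepsilon}{\kappa}\Big)c^* .
\]
Since $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\section{Conclusions}

In symmetric equilibrium, competition for office can take the place of the assumption that candidates are representative. Among rules with unimodal gaps, it gives constant distortion exactly when a ballot carries $\Omega(\log n)$ points and withholds $\Omega(n)$. With suitable scores and many candidates, a positional rule is nearly optimal among all ordinal rules that treat candidates symmetrically.

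Theorem~\ref{thm:main} does not classify every positional system. It leaves open those with $S=\Omega(\log n)$ and $n-S=\Omega(n)$ that are not $\eta$-top-heavy for any fixed $\eta$. It also gives no upper bound for Veto, or for small $n$.

The restriction to symmetric equilibria cannot simply be dropped. Consider Plurality with $n\ge3$ on the two-platform instance of Lemma~\ref{lem:cox}, now with $\varepsilon=\frac{3}{2n}$. If one candidate chooses $z$ and all others choose $a$, then the former wins, and no loser can win by moving. This asymmetric equilibrium has distortion $4n/3-1$. It relies on candidates who have no chance of winning, and who would stay out if running were costly. Bounding the distortion when candidates choose both whether and where to run is a natural next question.

\end{document}
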